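# An Exponential Law for Matching the Optimal Influence-Ranked Subset of External Controls in Gaussian Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls (ECs) can strengthen a small randomized controlled trial (RCT) if those that would bias it are left out. Influence-based borrowing ranks the ECs by their effect on the trial's outcome model and aims at the top-$k$ subset with the smallest mean squared error (MSE). We determine how closely any estimator can approach this optimal subset when trial outcomes are Gaussian with known variance and the EC distribution is arbitrary with finite variance. Excess MSE is measured in units of the variance of the control mean, so ignoring the ECs costs at most one. Suppose there are $L$ candidate subsets, each a fixed fraction of the ECs, and let the control arm and the ratio of ECs to controls both grow. The minimax excess MSE then falls short of one by $e^{-\pi L/\sqrt2}$, up to a polynomial factor in $L$. The shortfall is below 6% for three candidates and below 0.12% for five. The exponential law arises because the ranking reuses the trial's outcomes: if ECs are ranked by distance from a prespecified value, the shortfall is $(2+o(1))(\log L)/L^2$. Explicit estimators attain both laws. When every $k$ is a candidate, not borrowing is asymptotically minimax at every positive limiting ratio of ECs to controls.

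## 1. Introduction

The control arm of an RCT is often small, while registries and earlier studies hold many untreated patients. Pooling these ECs with the randomized controls lowers variance when the two groups are comparable and adds bias when they are not (Pocock, 1976; Li et al., 2023). Selective borrowing tries to keep the first effect and avoid the second by deciding which individuals to use (Gao et al., 2025).

Yang et al. (2026) make this decision in two steps. They order the ECs by an influence score, which gives nested subsets $\mathcal S_1\subset\mathcal S_2\subset\cdots$. They then aim at the subset whose estimator of the average treatment effect (ATE) has the smallest MSE. Their Theorem 3 states that this subset is selected with probability tending to one if a fixed margin separates its MSE from the others. With $n$ randomized controls, however, the whole gain from borrowing is of order $1/n$. A fixed margin does not cover the comparisons that decide this gain.

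*We ask how far the guarantee can be extended once the margin is removed. There are two questions: (a) what share of the optimal subset's possible gain can any estimator guarantee, and (b) how does this share depend on the ranking's use of the trial's own outcomes?*

We study Gaussian trials with known variance. Let $s^2$ be the variance of the control mean. No subset can reduce the MSE by more than $s^2$. The *guaranteed share* $G$ is the supremum of the $\eta$ for which some estimator satisfies
$$\text{MSE}\le\text{MSE of the optimal subset}+(1-\eta)s^2$$
under every distribution of the data. The value $\eta=0$ is achieved by ignoring the ECs.

*For question (a)*, take $L\ge3$ candidate subsets, each a fixed fraction of the $N$ ECs. As $n\to\infty$ and $N/n\to\infty$, all limit points of $G$ under the influence ranking lie between
$$cL^{-11}e^{-\pi L/\sqrt2}\qquad\text{and}\qquad 15Le^{-\pi L/\sqrt2},$$
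where $c>0$ is an absolute constant. The impossibility bound applies to all estimators, including those that weight, calibrate or re-rank the ECs.

*For question (b)*, replace the trial's fitted mean in the score by a prespecified value. In the same limit, $G$ becomes $(2+o(1))(\log L)/L^2$ for large $L$. The reason is that a subset chosen without the trial can be accurate near only one value of the control mean. A subset that moves with the trial can be accurate at many values.

Our contributions, all in the Gaussian model, are as follows.

- We show that large influence-ranked subsets can reproduce arbitrary bounded monotone functions of the trial's control mean on any compact range (Lemma 1).
- We determine $G$ up to a polynomial factor. The matching estimator competes with any $L$ subsets, however they depend on the control data (Theorem 1).
- We obtain the leading constant for a ranking that does not use the trial (Theorem 2).
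- For the full family $k=1,\dots,N$, we show that not borrowing is asymptotically minimax whenever $N/n\to\rho\in(0,\infty]$ (Theorem 3).

## 2. Related Work

Zhu et al. (2026) review borrowing methods, and Wu et al. (2026) give a tutorial on the influence-based one. Three lines of theory are close to this paper.

**Adapting to one biased source:** The compromise between a precise, possibly biased estimator and an unbiased one goes back to Hodges and Lehmann (1952) and Bickel (1984). Chen et al. (2021) give minimax rates for combining experimental and observational data. Armstrong et al. (2025) compute optimally adaptive estimators, and Yao and Yin (2026) extend their approach to functional discrepancies in ECs. The oracles in the last two papers know a bound on the bias. Ours chooses among subsets that depend on the trial's outcomes.

**Aggregation:** Oracle inequalities are available for fixed candidates (Goldenshluger, 2009) and for affine candidates computed from the same data (Leung and Barron, 2006; Dai et al., 2014). Their remainders grow with the number of candidates. For a scalar target they eventually exceed the trivial bound $s^2$, so they say nothing about $G$. Influence-ranked candidates are also neither fixed nor affine. To our knowledge, the exponential law is new both for borrowing and for the aggregation of arbitrary estimators of a scalar normal mean.

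**Finite Gaussian mixtures:** Barletta and Dytso (2026) bound the Fisher information of a scalar Gaussian mixture with $L$ atoms from below at order $(\log L)/L^2$. Theorem 2 is a regret counterpart of that bound, and we claim no priority for its consequences for Fisher information. The rank argument in Lemma 4 is a dual form of the trigonometric moment method of Ma et al. (2024). We also use the squared-sine prior and tangent correction of Bickel (1981), the identities of Brown (1971) and Stein (1981), and a two-point inequality in the spirit of Brown and Low (1996).

Section 3 defines the problem and Section 4 explains the mechanism. Section 5 proves the exponential law. Section 6 treats other candidate families and covariates, and Section 7 concludes. Proofs are in the Supplementary Material.

## 3. Preliminaries

### 3.1. Notation and Setup

**Assumption 1** (Gaussian trial).

(a) The RCT has $n\ge2$ control outcomes with law $N(\mu_0,\sigma^2)$ and $n_1\ge1$ treated outcomes with law $N(\mu_1,\sigma^2)$, where $\sigma$ is fixed and known.

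(b) The $N$ EC outcomes have a common law $Q$ with finite variance.

(c) All outcomes are independent.

The parameters $(\mu_0,\mu_1,Q)$ are otherwise unrestricted. The ATE is $\tau=\mu_1-\mu_0$. Write $\bar Y_0,\bar Y_1$ for the arm means and $s=\sigma/\sqrt n$. Covariates are added in Remark 1.

A *ranking* is an ordering of the ECs computed measurably from the EC outcomes and the RCT control outcomes. Let $\mathcal S_k$ contain the first $k$ ECs. For a constant outcome model, the score of Yang et al. (2026) is
$$\mathcal{IF}(y)=2|y-\bar Y_0|\sum_{\text{controls}}|Y_i-\bar Y_0|.$$
Thus the *influence ranking* orders the ECs by $|Y_j-\bar Y_0|$. A ranking is *trial-free* if it does not use RCT outcomes. One example is the *reference ranking*, which orders the ECs by distance from a prespecified value, taken to be zero. Ties are broken by index.

### 3.2. The Optimal Subset and the Guaranteed Share

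In this model, the estimator of Yang et al. (2026) based on $\mathcal S_k$ is
$$\hat\tau_k=\bar Y_1-\hat\mu_k,\qquad \hat\mu_k=\frac{n\bar Y_0+\sum_{j\in\mathcal S_k}Y_j}{n+k}.$$
Its MSE, which includes the randomness of the ranking, is $\sigma^2/n_1+\mathbb E(\hat\mu_k-\mu_0)^2$. The choice $k=0$ gives the RCT-only estimator. For a set $K$ of candidate sizes, define
$$\operatorname{Reg}(\hat\tau)=\sup_{\mu_0,\mu_1,Q}\frac{\operatorname{MSE}(\hat\tau)-\min_{k\in K\cup\{0\}}\operatorname{MSE}(\hat\tau_k)}{s^2},\qquad G(K)=1-\inf_{\hat\tau}\operatorname{Reg}(\hat\tau).$$
The infimum is over all estimators. Since $\operatorname{Reg}(\hat\tau_0)\le1$, we have $G(K)\ge0$.

**Condition 1** (Many ECs). For fixed $0<p_1<\dots<p_L<1$, the candidate sizes are $k_l=\lfloor p_lN\rfloor$. Limits are taken as $n\to\infty$ and $N/n\to\infty$, with $n_1$ arbitrary.

We work on the scale $Z=\bar Y_0/s\sim N(\theta,1)$, where $\theta=\mu_0/s$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_r$ be the $N(0,r^2)$ density. For functions $d,d_1,\dots,d_L$, put
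$$R(\theta,d)=\mathbb E_\theta\{d(Z)-\theta\}^2,\qquad V(\theta)=\min\{1,R(\theta,d_1),\dots,R(\theta,d_L)\}.$$
For bounded Lipschitz $g$, Stein's identity gives
$$R(\theta,\mathrm{id}+g)=1+\mathbb E_\theta\{2g'(Z)+g(Z)^2\}.\tag{1}$$

## 4. Motivation

Suppose the ECs are spread evenly over a grid, and $k\gg n$ is the number of ECs at each grid point. Then $\mathcal S_k$ consists of the ECs at the grid point nearest to $\bar Y_0$, so $\hat\mu_k$ essentially rounds the trial mean. If the grid spacing is several standard errors, this one candidate is almost error-free whenever $\mu_0$ is *any* grid point.

This suggests the following calculation, which Section 5 makes rigorous. On the $Z$ scale, let $L$ candidates round to $L$ interleaved grids of spacing $Lh$. At every $\theta\in h\mathbb Z$, one of them has risk about $e^{-L^2h^2/8}$. A statistician who knows only that $\theta\in h\mathbb Z$ can lower the worst-case risk from one by only about $e^{-4\pi^2/h^2}$. The two exponents agree when both equal
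$$t=\pi L/\sqrt2.$$
We keep this notation throughout.

## 5. The Exponential Law

### 5.1. Hard Distributions of ECs

**Lemma 1** (Monotone rules are influence-ranked subsets). Suppose Assumption 1 and Condition 1 hold. Let $d_1,\dots,d_L:\mathbb R\to\mathbb R$ be nondecreasing, and constant on each of $(-\infty,-C)$ and $(C,\infty)$ for some $C$. There are laws $Q_n$ on $[-L-1,L+1]$ such that, under the influence ranking and with $\mu_0=s\theta$,
$$s^{-2}\,\mathbb E(\hat\mu_{k_l}-\mu_0)^2\to R(\theta,d_l)$$
for every fixed $\theta$ and $l$. If all $d_l$ are constant, this also holds under the reference ranking.

Lemma 1 shows that nesting does not tie the candidates together. A single EC distribution realizes all $L$ functions, at any prescribed fractions $p_l$.

For a prior $\Pi$ on $\theta$, let $I(\Pi)=\int f'^2/f$ be the Fisher information of $f=\Pi*\phi$.

**Lemma 2.** Under Assumption 1, for every ranking, $K$, $Q$ and $\Pi$,
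$$G(K)\le I(\Pi)+\int\min_{k\in K\cup\{0\}}s^{-2}\,\mathbb E(\hat\mu_k-s\theta)^2\,d\Pi(\theta),$$
where the expectation is taken at $\mu_0=s\theta$.

The integrand is at most one. In the setting of Lemma 1, bounded convergence therefore gives
$$\limsup G(K)\le I(\Pi)+\int V\,d\Pi.\tag{2}$$

**Lemma 3** (Lattice priors). Let $h,\ell,r>0$ and $\omega=2\pi/h$. Suppose $q=\exp[-\omega^2r^2/\{2(1+r^2)\}]\le0.04$. There is a prior $\Pi$ on $h\mathbb Z$ such that
$$I(\Pi)\le\Big\{(1+3q)\frac{2\pi}{\ell}+2.2\,\omega q\Big\}^2$$
and $\Pi([-D,\ell+D]^c)\le3\Phi\{-(D-h)/r\}$ for every $D>h$.

The first term is the information that comes from confining $\theta$ to a range of length $\ell$. The second comes from confining it to a lattice.

### 5.2. A Matching Estimator

By (1), a small correction $-\alpha F(Z)$ lowers the risk wherever $\mathbb E_\theta F'(Z)$ is positive. We need this at every $\theta$ where some candidate is accurate. The next lemma achieves it on any sufficiently sparse set.

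Fix $W,D>0$, $r>1$, $\kappa\in(0,1)$ and an integer $M\ge1$. Put
$$\Omega=\frac{2\pi M}{W},\qquad\zeta=\frac{\kappa}{2\Omega},\qquad B=2M(W+r)\exp\Big\{\frac{\Omega^2r^2}{2(r^2-1)}\Big\}.$$
Partition $\mathbb R$ into intervals $J_i$ of length $W$, and let $J_i^+$ be the set of points within distance $D$ of $J_i$. Given a locally finite set $A\subset\mathbb R$, call $J_i$ *sparse* if $|A\cap J_i^+|\le(1-\kappa)(M+1)$. Let $w=\sum_{J_i\text{ sparse}}1_{J_i}*\phi_r$.

**Lemma 4** (Oscillating correction). Suppose $\zeta\le D$. There is a continuously differentiable $F$, with $|F|\le B$ and $F'$ bounded, such that $u(\theta)=\mathbb E_\theta F'(Z)$ satisfies $|u|\le1$ and
$$u(\theta)\ge\frac\kappa2w(\theta)-4\Phi\Big(-\frac{D-\zeta}{r}\Big)\qquad\text{whenever }\operatorname{dist}(\theta,A)\le\zeta.$$

The proof gives a formula for $F$. Algorithm 1 uses it for all $L$ above an absolute constant. Shorter candidate lists are padded by repetition.

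> **Algorithm 1** (Competing with $L$ data-dependent subsets)
>
> **Step 1:** Hold fixed the ECs and the control residuals $Y_i-\bar Y_0$. Write each $\hat\mu_{k_l}/s$ as a function $d_l(z)$ of the standardized control mean, recomputing the ranking at each $z$.
>
> **Step 2:** Each set $\{\theta:R(\theta,d_l)<e^{-t}\}$ splits into small, widely separated clusters. Let $A$ contain one point from each cluster.
>
> **Step 3:** Construct $F$ as in Lemma 4, with $\kappa=1/L$, $r=\sqrt L$, $D=L$, $W=L^2$ and $M=\lceil L\{(W+2D)/\sqrt{8t}+1\}/(1-\kappa)\rceil$.
>
> **Return:** $\hat\tau=\bar Y_1-\bar Y_0+s\kappa F(Z)/(4B^2)$.

**Theorem 1** (Exponential law). Suppose Assumption 1 holds.

(a) There is an absolute constant $c>0$ with the following property. For all sample sizes, every ranking and every $K$ with $|K|\le L$, Algorithm 1 has regret at most $1-cL^{-11}e^{-\pi L/\sqrt2}$. Hence
$$G(K)\ge cL^{-11}e^{-\pi L/\sqrt2}.$$

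(b) Under Condition 1 with $L\ge3$, the influence ranking satisfies
$$\limsup G(K)\le15Le^{-\pi L/\sqrt2}.$$

The bound in (b) is below $0.058$ for $L=3$ and below $0.0012$ for $L=5$. With five candidates, every estimator therefore exceeds the optimal subset's MSE by more than $0.998s^2$ under some distribution, for all large $n$. The RCT-only estimator never exceeds it by more than $s^2$.

Part (a) shows that the exponent cannot be increased by any other ranking. Up to a polynomial factor, the influence ranking produces an oracle that is as hard to match as any.

## 6. Other Families of Candidate Subsets

### 6.1. Rankings That Do Not Use the Trial

**Theorem 2** (Polynomial law). Suppose Assumption 1 holds. There is a sequence $\varepsilon_L\to0$, depending only on $L$, such that the following hold for all large $L$.

(a) For all sample sizes, every trial-free ranking and every $K$ with $|K|\le L$,
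$$G(K)\ge(2-\varepsilon_L)\frac{\log L}{L^2}.$$

(b) Under Condition 1, the reference ranking satisfies
$$\limsup G(K)\le(2+\varepsilon_L)\frac{\log L}{L^2}.$$

The reference and influence rankings differ only in whether the center is prespecified or estimated. That change moves the guaranteed share from polynomial to exponential decay. The two theorems have different oracles, so this comparison does not show that influence-ranked estimators are less accurate. It shows that the best of them is a much harder target.

### 6.2. The Full Path and Covariates

Yang et al. (2026) define the optimal subset over all $k$. For this family, $N/n$ need not diverge.

**Theorem 3** (Full path). Suppose Assumption 1 holds, the influence ranking is used, and $K=\{1,\dots,N\}$. If $n\to\infty$ and $N/n\to\rho\in(0,\infty]$, then
$$\lim\inf_{\hat\tau}\operatorname{Reg}(\hat\tau)=\lim\operatorname{Reg}(\hat\tau_0)=1-(1+\rho)^{-2},$$
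where the left side is the limit of the minimax regret.

Without a margin, no procedure therefore has a better first-order worst-case guarantee relative to the optimal subset than discarding the ECs.

**Remark 1** (Covariates). Theorems 1 and 2 also hold when trial outcomes in arm $a$ follow $N(X_i^\top\beta_a,\sigma^2)$ with fixed covariates that include an intercept. We assume that both designs have full rank and that no control has leverage one. The target is $\bar x^\top(\beta_1-\beta_0)$, where $\bar x$ is the trial's covariate mean, and the ECs are independent, identically distributed covariate–outcome pairs. The candidates are those of Yang et al. (2026) with least-squares outcome models, a constant propensity score and a logistic sampling score. The last is taken to be constant if its likelihood has no maximizer. Here $s^2=\operatorname{Var}(\bar x^\top\hat\beta_0)$, and $\sigma^2/s^2$ replaces $n$ in Condition 1.

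## 7. Conclusion

In Gaussian trials with many ECs, the share of the optimal influence-ranked subset's gain that can be guaranteed decays like $e^{-\pi L/\sqrt2}$ in the number of candidates. It decays only like $2(\log L)/L^2$ under the reference ranking. An assumption-free guarantee relative to the optimal subset is thus almost empty once there are more than a few candidates.

These are worst-case results, and they leave room for gains at particular distributions. The hard EC laws depend on $n$ and have structure at the scale of the trial's standard error. We do not know the corresponding law for uniformly smooth EC densities. The guarantees in parts (a) use Gaussian trial errors with known variance, and Algorithm 1 serves to prove sharpness rather than for routine use. The polynomial factor in Theorem 1 and the case of fixed $L$ with bounded $N/n$ remain open.

# Supplementary Material

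## S1. Technical Proofs

### S1.1. Proof of Lemma 1

*First*, we construct $Q_n$. Let $\nu_l$ be the Stieltjes measure of $d_l$. It is finite and supported in $[-C,C]$. The law $Q_n$ has three parts.

- Shell $l$ places mass $\{sp_l/(2l)\}\nu_l(dx)$ at each of the points $-l+sx$ and $l+sx$.
- Atoms of masses $m_l^+$ and $m_l^-$, chosen below, sit at $l-1/2$ and $-(l-1/2)$.
- The remaining mass sits at $L+1$.

Let $n$ be large enough that $sC\le1/8$. Take $|z|\le1/(8s)$, with $z$ not an atom of any $\nu_l$, and put $U_l(z)=\{y:|y-sz|<l\}$. Apart from shell $l$, this interval contains exactly the shells of index below $l$ and the atoms of index at most $l$.

Within shell $l$, the point $l+sx$ lies in $U_l(z)$ exactly when $x<z$. The point $-l+sx$ lies in it exactly when $x>z$. Hence shell $l$ contributes a mass of order $s$ that does not depend on $z$. Its contribution to the first moment is
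$$\frac{sp_l}{2l}\int\{sx+l\operatorname{sign}(z-x)\}\,\nu_l(dx)=sp_l\,d_l(z)+\text{a constant of order }s.$$
We can therefore choose $m_l^++m_l^-$ and $m_l^+-m_l^-$, successively in $l$, so that
$$Q_n\{U_l(z)\}=p_l,\qquad\int_{U_l(z)}y\,dQ_n(y)=sp_l\,d_l(z)\tag{S1}$$
for all such $z$. With $p_0=0$, these choices satisfy $m_l^\pm=(p_l-p_{l-1})/2+O(s)$. The remaining mass is $1-p_L+O(s)$. All masses are thus positive for large $n$.

*Second*, we compute the risk. Condition on $Z=z$ as above. The ECs in $U_l(z)$ form an initial segment of the influence ranking, and their number $N_l$ is $\operatorname{Bin}(N,p_l)$. Their sum differs from the sum over $\mathcal S_{k_l}$ by at most $(L+1)|N_l-k_l|$. By (S1),
$$\sum_{j\in\mathcal S_{k_l}}Y_j=Nsp_l\,d_l(z)+O(\sqrt N)$$
in conditional $L^2$, uniformly in $z$.

The event $|Z|>1/(8s)$ has probability exponentially small in $n$. It is negligible because $|\hat\mu_{k_l}|/s\le|Z|+(L+1)/s$. Since $n/N\to0$ and $s\sqrt N\to\infty$, it follows that $\hat\mu_{k_l}/s\to d_l(Z)$ in $L^2$.

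If all $d_l$ are constant, there are no shells. The same argument with $U_l(0)$ then covers the reference ranking. $\square$

### S1.2. Proof of Lemma 2

Fix $Q$, draw $\theta$ from $\Pi$, and independently draw $\mu_1$ from $N(0,v)$. The ECs carry no information about $(\theta,\mu_1)$, and these two parameters remain independent under the posterior.

Let $\epsilon=Z-\theta$. Then $\mathbb E(\epsilon\mid Z)=-f'(Z)/f(Z)$, so the Bayes risk for $\theta$ is $\mathbb E\operatorname{Var}(\epsilon\mid Z)=1-I(\Pi)$. As $v\to\infty$, the Bayes risk for $\tau$ therefore tends to $\sigma^2/n_1+s^2\{1-I(\Pi)\}$.

The MSE of $\hat\tau_k$ is $\sigma^2/n_1+\mathbb E(\hat\mu_k-s\theta)^2$, whatever $\mu_1$ is. Bounding the supremum in $\operatorname{Reg}$ below by the prior average proves the claim. $\square$

### S1.3. Proof of Lemma 3

Let $p(x)=(2/\ell)\sin^2(\pi x/\ell)$ on $[0,\ell]$ and zero elsewhere. Then $\int p'^2/p=4\pi^2/\ell^2$. Give $(\xi,\theta)\in[0,\ell]\times h\mathbb Z$ the joint density $hp(x)\phi_r(\theta-x)/c_0$, where $c_0$ normalizes. Let $\Pi$ be the law of $\theta$, and let $Z$ be $\theta$ plus independent standard normal noise.

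Put $v^2=r^2/(1+r^2)$ and $m=(r^2z+x)/(1+r^2)$. Completing the square shows that $(\xi,Z)$ has density
$$c_0^{-1}p(x)\,\phi_{\sqrt{1+r^2}}(z-x)\,T(m),\qquad T(m)=h\sum_{j\in\mathbb Z}\phi_v(jh-m).$$
By Poisson summation, $T(m)=1+2\sum_{j\ge1}q^{j^2}\cos(j\omega m)$. For $q\le0.04$, this gives $|T-1|\le2.01q$ and $|T'|\le2.01\omega q$. Consequently,
$$c_0\ge\min T\ge0.919,\qquad|T'/T|\le2.2\omega q,\qquad\max T/\min T\le(1+3q)^2.$$

Apply $\partial_z+\partial_x$ to the joint density and integrate over $x$. This operator annihilates functions of $z-x$ and maps $m$ to $1$. The $\partial_x$ part integrates to zero. Hence
$$\frac{f'(Z)}{f(Z)}=\mathbb E\Big[\frac{p'(\xi)}{p(\xi)}+\frac{T'(m)}{T(m)}\,\Big|\,Z\Big].$$
The density of $\xi$ is at most $(\max T/\min T)\,p$. Jensen's and Minkowski's inequalities now give the bound on $I(\Pi)$.

Finally, for $x\in[0,\ell]$, the sum of $h\phi_r(jh-x)$ over $jh\notin[-D,\ell+D]$ is at most $2\Phi\{-(D-h)/r\}$. Dividing by $c_0$ gives the tail bound. $\square$

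### S1.4. Proof of Lemma 4

*First*, we construct a trigonometric polynomial for each sparse interval. Put $\lambda_m=2\pi m/W$ and define the unit vector
$$e(\theta)=(M+1)^{-1/2}\big(e^{\mathrm i\lambda_m\theta}\big)_{m=0}^M\in\mathbb C^{M+1}.$$
For sparse $J_i$, let $P_i$ be the orthogonal projection onto the span of $\{e(a):a\in A\cap J_i^+\}$. Set
$$u_i(\theta)=\|P_ie(\theta)\|^2-\frac{\operatorname{rank}P_i}{M+1}.$$
This is a real $W$-periodic trigonometric polynomial of degree at most $M$, with $|u_i|\le1$. Its mean is zero, because $\|P_ie\|^2$ has mean $\operatorname{tr}P_i/(M+1)$. We may thus write $u_i=\sum_{0<|m|\le M}c_{im}e^{\mathrm i\lambda_m\theta}$ with $|c_{im}|\le1$. Sparsity gives $u_i\ge\kappa$ on $A\cap J_i^+$. Bernstein's inequality for trigonometric polynomials gives $|u_i'|\le\Omega$.

*Second*, we join these polynomials. Let $w_i=1_{J_i}*\phi_r$ and $u=\sum_{\text{sparse}}w_iu_i$. The $w_i$ sum to one over all intervals, so $|u|\le1$.

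Suppose $|\theta-a|\le\zeta$ for some $a\in A$. Every sparse $J_i$ with $a\in J_i^+$ has $u_i(\theta)\ge\kappa-\Omega\zeta=\kappa/2$. The other intervals are at distance at least $D-\zeta$ from $\theta$, so their weights $w_i(\theta)$ total at most $2\Phi\{-(D-\zeta)/r\}$. On those we use $u_i\ge-1$. This proves the stated lower bound on $u$.

*Third*, we deconvolve. Put $b^2=r^2-1$. Completing the square shows that
$$\psi_{\lambda,y}(z)=\exp\Big(\frac{\lambda^2r^2}{2b^2}\Big)\,\phi_b(z-y)\exp\Big\{\mathrm i\lambda y+\mathrm i\lambda\frac{r^2}{b^2}(z-y)\Big\}$$
satisfies $(\psi_{\lambda,y}*\phi)(\theta)=\phi_r(\theta-y)e^{\mathrm i\lambda\theta}$. Define the real function
$$\gamma_i(z)=\sum_{0<|m|\le M}c_{im}\int_{J_i}\psi_{\lambda_m,y}(z)\,dy.$$
Then $\gamma_i*\phi=w_iu_i$ and $|\gamma_i|\le B_0(1_{J_i}*\phi_b)$, where $B_0=B/(W+r)$. Moreover,
$$\int\gamma_i=\int w_iu_i=\int_{J_i}u_i*\phi_r=0,$$
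because $u_i*\phi_r$ is $W$-periodic with mean zero.

*Finally*, let $F_i(z)=\int_{-\infty}^z\gamma_i=-\int_z^\infty\gamma_i$ and $F=\sum_{\text{sparse}}F_i$. If $z\in J_i$, then $|F_i(z)|\le B_0W$. Otherwise, use the representation that integrates away from $J_i$ to obtain
$$|F_i(z)|\le B_0\int_{J_i}\Phi(-|y-z|/b)\,dy.$$
Summing gives $|F|\le B_0(W+b\sqrt{2/\pi})\le B$. The series for $F$ and $F'=\sum\gamma_i$ converge locally uniformly. Also $|F'|\le B_0$ and $F'*\phi=u$. $\square$

### S1.5. Proof of Theorem 1

**Part (a).** *First*, we condition. Let $\mathcal D$ consist of the ECs and the control residuals. It is independent of $Z$. Given $\mathcal D$, we have $\hat\mu_{k_l}/s=d_l(Z)$, where $|d_l(z)|\le|z|+\max_j|Y_j|/s$. In particular, $R(\theta,d_l)$ is continuous in $\theta$.

It suffices to construct $g$, measurably in $\mathcal D$, such that
$$R(\theta,\mathrm{id}+g)\le V(\theta)+1-\eta\qquad\text{for all }\theta,\tag{S2}$$
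with a nonrandom $\eta$. Indeed, average over $\mathcal D$ and bound the expectation of the minimum by the minimum of the expectations. This shows that $\hat\tau=\bar Y_1-\bar Y_0-sg(Z)$ has regret at most $1-\eta$. We take $L$ large. Smaller $L$ follow by repeating candidates and decreasing $c$.

*Second*, we show that a candidate can be accurate only on a sparse set. Put $\delta=e^{-t}$, $\Delta=\sqrt{8t}$ and $O_l=\{\theta:R(\theta,d_l)<\delta\}$. Let $\theta,\theta'\in O_l$ be at distance $y$. Since $(d-\theta)^2+(d-\theta')^2\ge y^2/2$ for every real $d$,
$$2\delta>\frac{y^2}{2}\int\min\{\phi(z-\theta),\phi(z-\theta')\}\,dz=y^2\Phi(-y/2).$$
The right side is log-concave in $y>0$. For large $L$, it exceeds $2\delta$ at $y=3\sqrt\delta$. It also does so at $y=\Delta$, where it is asymptotic to $2\Delta\delta/\sqrt{2\pi}$. Hence $y<3\sqrt\delta$ or $y>\Delta$.

Thus $O_l$ is a union of open clusters of diameter at most $3\sqrt\delta$, and points in different clusters are more than $\Delta$ apart. From each cluster, take the first rational in a fixed enumeration, and let $A$ collect these points over all $l$. This choice depends only on the risks at rational $\theta$, so it is measurable in $\mathcal D$. The resulting $F$ is then measurable as well.

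*Third*, we apply Lemma 4 with the parameters of Algorithm 1 and $J_i=[iW,(i+1)W)$. Each $J_i^+$ contains at most $L\{(W+2D)/\Delta+1\}$ points of $A$. Every interval is therefore sparse, and $w\equiv1$. Since $(2\pi L/\Delta)^2=t$,
$$M\asymp L^{5/2},\qquad\Omega^2=t\{1+O(1/L)\},\qquad\frac{\Omega^2r^2}{r^2-1}=t+O(1),\qquad B^2\asymp L^9e^t.$$
For large $L$, we have $3\sqrt\delta\le\zeta\le D$ and $4\Phi\{-(D-\zeta)/r\}\le\kappa/4$. Hence $u\ge\kappa/4$ on $\bigcup_lO_l$.

*Finally*, let $g=-\alpha F$ with $\alpha=\kappa/(4B^2)$. By (1),
$$R(\theta,\mathrm{id}+g)\le1-2\alpha u(\theta)+\alpha\kappa/4.$$
On $\bigcup_lO_l$, the right side is at most $1-\alpha\kappa/4$. Elsewhere it is at most $1+3\alpha$, while $V\ge\delta\ge4\alpha$ for large $L$. So (S2) holds with
$$\eta=\frac{\alpha\kappa}{4}=\frac{\kappa^2}{16B^2}\asymp L^{-11}e^{-t}.$$

**Part (b).** Put $h=2\pi/\sqrt t$, so that $\omega^2=t$ and $Lh=\Delta=\sqrt{8t}$. For large $C$, let $d_l(z)$ be the point of $(lh+\Delta\mathbb Z)\cap[-C,C]$ nearest to $z$. These functions satisfy the hypotheses of Lemma 1.

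Each $\theta\in h\mathbb Z\cap[-C,C]$ lies in one of the $L$ grids. Truncating that grid can only reduce the rounding error at $\theta$. Using $\Phi(-x)\le\phi(x)/x$ and $t\ge3\pi/\sqrt2>6.66$, we obtain
$$V(\theta)\le2\Delta^2\sum_{j\ge1}(2j-1)\Phi\{-(j-\tfrac12)\Delta\}\le\frac{4\Delta}{\sqrt{2\pi}}\sum_{j\ge1}e^{-(2j-1)^2t}\le4.6\sqrt t\,e^{-t}.$$

Take the prior of Lemma 3. This is allowed for large $r$, because $q\to e^{-t/2}<0.036$. Apply (2), and let $C\to\infty$, then $\ell\to\infty$, then $r\to\infty$. The result is
$$\limsup G(K)\le(4.84\,t+4.6\sqrt t)\,e^{-t}\le6.63\,te^{-t}\le15Le^{-t}.\qquad\square$$

### S1.6. Proof of Theorem 2

**Part (a).** We again prove (S2). Under a trial-free ranking, $d_l(z)=\beta_lz+c_l$ given $\mathcal D$, so
$$R(\theta,d_l)=\beta_l^2+\{c_l-(1-\beta_l)\theta\}^2.$$
Let $A=\{c_l/(1-\beta_l):|\beta_l|<1/2\}$. Then $|A|\le L$ and
$$V(\theta)\ge\tfrac14\min\{1,\operatorname{dist}(\theta,A)^2\}.\tag{S3}$$

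Fix $\kappa\in(0,1/2)$ and $r>1$. All asymptotic statements below are as $L\to\infty$, uniformly in $A$. In Lemma 4, take
$$D=\log L,\qquad W=D^2,\qquad M=\Big\lfloor\frac{W\Omega_0}{2\pi}\Big\rfloor,\qquad\Omega_0^2=2(1-\kappa)(1-r^{-2})\log L.$$
Then $B\le L^{1-\kappa+o(1)}$ and $\zeta^2\asymp1/\log L$.

*First*, we choose the partition. Consider those with endpoints $3Dj+W\mathbb Z$, for $0\le j<\lfloor W/(3D)\rfloor$. A point is within $D$ of an endpoint for at most one $j$. Take the first $j$ that minimizes the number of such points of $A$. This number is $o(L)$, so $\sum_i|A\cap J_i^+|\le(1+o(1))L$.

Let $\mathcal C$ be the union of the intervals that are not sparse. Each of them has more than $(1-\kappa)W\Omega_0/(2\pi)$ points of $A$ in its enlargement. For large $L$, the length of $\mathcal C$ therefore satisfies
$$|\mathcal C|\le(1-\kappa/2)\ell,\qquad\text{where }\ell=\frac{2\pi L}{(1-\kappa)^2\Omega_0}.$$

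*Second*, we construct a correction for $\mathcal C$. Put
$$y(z)=\frac\pi\ell\Big\{|\mathcal C\cap(-\infty,z]|-\frac{|\mathcal C|}{2}\Big\},\qquad g_0=-\frac{2\pi}{(1+\kappa)\ell}\tan y,\qquad\eta=\frac{(2\pi/\ell)^2}{1+\kappa}.$$
Since $|y|\le(1-\kappa/2)\pi/2$, the function $g_0$ is bounded and Lipschitz. Let $\Lambda=\sec^2\{(1-\kappa/2)\pi/2\}$. Almost everywhere,
$$2g_0'+(1+\kappa)g_0^2=-\eta+\eta\sec^2(y)\,1_{\mathcal C^c}\le-\eta+\eta\Lambda1_{\mathcal C^c}.$$
Also $\phi\le r\phi_r$, which gives $\mathbb P_\theta(Z\notin\mathcal C)\le rw(\theta)$.

*Finally*, let $g=g_0-\alpha F$ with $\alpha=\eta\Lambda r/\kappa$. Using (1) and $g^2\le(1+\kappa)g_0^2+(1+1/\kappa)\alpha^2B^2$, we get
$$R(\theta,\mathrm{id}+g)-1\le-\eta+\eta\Lambda rw(\theta)-2\alpha u(\theta)+(1+1/\kappa)\alpha^2B^2.$$
The last term is $o(\eta)$, because $\eta\asymp(\log L)/L^2$ and hence $\eta B^2\to0$.

If $\operatorname{dist}(\theta,A)\le\zeta$, Lemma 4 gives $2\alpha u\ge\eta\Lambda rw-o(\eta)$. The right side above is then at most $-\eta+o(\eta)$. Otherwise the right side is $O(\eta)$, whereas (S3) shows that $V(\theta)$ is at least of order $1/\log L$. Thus (S2) holds with $(1-o(1))\eta$, where
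$$\eta=\frac{2(1-\kappa)^5(1-r^{-2})}{1+\kappa}\cdot\frac{\log L}{L^2}.$$
Letting $\kappa\to0$ and $r\to\infty$ sufficiently slowly proves (a).

**Part (b).** In Lemma 3, take $r=\log L$ and choose $h$ so that $q=1/(L\log L)$. Then $\omega^2\sim2\log L$. Put $D=(\log L)^2$ and $\ell=(L-1)h-2D$, so that $\ell\sim Lh$.

The interval $[-D,\ell+D]$ contains at most $L$ points of $h\mathbb Z$. Choose constant functions $d_1,\dots,d_L$ whose values include these points. Then $V$ vanishes at each of them, and
$$\int V\,d\Pi\le3\Phi\{-(D-h)/r\}=o(L^{-2}).$$
Moreover, $2\pi/\ell\sim\omega/L$ and $\omega q=o(\omega/L)$. Hence $I(\Pi)\le(2+o(1))(\log L)/L^2$, and (2) completes the proof. $\square$

### S1.7. Proof of Theorem 3

*Upper bound.* When $\bar Y_0=y$, the set $\mathcal S_k$ minimizes $\sum_{j\in\mathcal S}(Y_j-y)^2$ over sets of size $k$. Adding the optimality inequalities at two values of $y$ shows that $\sum_{j\in\mathcal S_k}Y_j$ is nondecreasing in $y$. Given the ECs, this sum therefore has nonnegative covariance with $\bar Y_0$. It follows that
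$$\mathbb E(\hat\mu_k-\mu_0)^2\ge\Big(\frac{n}{n+k}\Big)^2s^2,\qquad\text{so}\qquad\operatorname{Reg}(\hat\tau_0)\le1-\Big(\frac{n}{n+N}\Big)^2.$$

*Lower bound.* Fix $J>0$, and let $Q$ be Bernoulli with mean $m=Js$, for $n$ large. For $\theta\in[0,J]$, take $k=N-\lfloor N(m-s\theta)\rfloor$, so that $k/N\to1$.

Outside the exponentially unlikely event $\bar Y_0\ge1/2$, all zeros are ranked before all ones. If $N_1\sim\operatorname{Bin}(N,m)$ counts the ones, the sum over $\mathcal S_k$ is then $\{N_1-(N-k)\}_+$. This differs from $ks\theta$ by at most
$$|N_1-Nm|+1+Nms\theta,$$
which is $o(Ns)$ in $L^2$ because $Ns\to\infty$. Hence
$$\frac{\hat\mu_k-\mu_0}{s}=\frac{n}{n+k}(Z-\theta)+o(1)\quad\text{in }L^2,$$
and the normalized risk tends to $(1+\rho)^{-2}$.

Apply Lemma 2 with $\Pi=N(J/2,J)$, for which $I(\Pi)=1/(1+J)$. The integrand is at most one, so the reverse Fatou lemma gives
$$\limsup G(K)\le\frac1{1+J}+(1+\rho)^{-2}+\Pi([0,J]^c).$$
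Let $J\to\infty$. $\square$

### S1.8. Proof of Remark 1

Put $Z=\bar x^\top\hat\beta_0/s$. The control outcome vector is a fixed vector times $Z$, plus a component independent of $Z$. Let $\mathcal D$ consist of that component and the ECs.

The treated residuals sum to zero. For each fixed subset, the candidate estimator is therefore $\bar x^\top\hat\beta_1$ minus a function that is affine in $Z$ given $\mathcal D$. For the empty subset it is $\bar x^\top\hat\beta_1-sZ$. There are finitely many subsets, so each $d_l$ has at most linear growth, and it is affine if the ranking is trial-free. The proofs of parts (a) apply unchanged.

For parts (b), give every EC the covariate value $\bar x$. The influence score is then $|Y_j-sZ|$ times a factor common to all ECs. This factor is almost surely positive, because no control residual vanishes. A constant sampling score solves the logistic likelihood equations, so the weighted sum of pooled control residuals is zero. Profiling the pooled least-squares criterion gives the candidate
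$$\bar x^\top\hat\beta_1-\frac{\tilde n\,sZ+\sum_{j\in\mathcal S_k}Y_j}{\tilde n+k},\qquad\tilde n=\sigma^2/s^2.$$
Lemma 1 therefore applies with $\tilde n$ in place of $n$.

Let $\mathbf X_a$ be the design matrix of arm $a$. In Lemma 2, restrict $\beta_a$ to the line spanned by $(\mathbf X_a^\top\mathbf X_a)^{-1}\bar x$. On this line $\bar x^\top\hat\beta_a$ is sufficient, so the Bayes calculation is the same. $\square$
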